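# MOSCO CONTINUITY OF THE FENCHEL TRANSFORM AND STRONG WEAK COMPACT GENERATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let E be a separable Banach space, and give its dual the Mackey topology. We ask when Mosco convergence of convex functions on E, uniformly bounded above on some ball, passes to their conjugates. For families indexed by arbitrary filters this happens exactly when E is strongly weakly compactly generated. For sequences the same characterization is proved under Martin's axiom MA(ℵ₁), and also under the assumption that every uncountable coanalytic set contains a Cantor set. Under either assumption these are also exactly the separable spaces in which subgradients of the limit are always Mackey limits of subgradients. Under V = L we construct a counterexample with an unconditional basis. The characterization for sequences is therefore independent of ZFC.

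2020 Mathematics Subject Classification: Primary 49J45, 46B50; Secondary 46A55, 03E35

---

Let $E\neq\{0\}$ be a real Banach space with dual $E'$, and let $B$, $B'$ be the closed unit balls. Write $\sigma'$ for $\sigma(E',E)$ and $\tau'$ for the Mackey topology of uniform convergence on the weakly compact subsets of $E$. The proper, convex, lower-semicontinuous functions on $E$ form the class $\Gamma(E)$, and those on $(E',\sigma')$ form $\Gamma(E')$. The two classes correspond under the Fenchel transform $f^*(y)=\sup_x[\langle x,y\rangle-f(x)]$.

Our subject is the range of validity of Mosco's theorem [15], according to which the transform preserves Mosco convergence when $E$ is reflexive. One consequence of that theorem is that each minimizer of $f^*$ is the limit of a sequence of approximate minimizers of the $f_n^*$.

With the norm topology on $E'$ the theorem fails in every nonreflexive space (Beer and Borwein [6]). One remedy is to pass to the stronger slice convergence; see Beer [5]. Joly [9] and Back [4] used the topology $\tau'$ instead. Back's aim was the convergence of the minimum sets of the conjugates. Their results show that each $\tau'$-neighborhood of a minimizer of $f^*$ eventually contains a point where $f_n^*$ is not much larger than $\min f^*$. That point depends on the neighborhood, so no convergent sequence is obtained.

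Zabell [21] took up the sequential formulation for Mackey topologies and gave sufficient conditions. Zagrodny [22] obtained $\sigma'$-convergent sequences of subgradients in weakly compactly generated spaces, for functions uniformly bounded on an open set. We look for a condition which is necessary as well as sufficient.

The space $E$ is *strongly weakly compactly generated* (SWCG) if it contains a weakly compact disk $K$ such that, for each weakly compact $L$ and $\varepsilon>0$, one has $L\subset nK+\varepsilon B$ for some $n$. Reflexive spaces, separable Schur spaces and $L^1[0,1]$ are examples. The condition is equivalent to the existence of a countable base at $0$ in $(B',\tau')$; see Schlüchtermann and Wheeler [17, Theorem 2.1] and [3, Lemma 2.8].

Part 1 shows that the condition is sufficient for functions uniformly bounded above on a ball, and that this bound cannot be dropped in any nonreflexive space. Sufficiency follows quickly from the arguments of Joly and Back. The main results are the converses in part 2, which concern separable spaces. The converse for filters is a theorem of ZFC. The converse for sequences is proved under either of two standard axioms, and in ZFC for a class which includes the subspaces of separable SWCG spaces. In part 3 it is shown to be false under $V=L$.

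We refer to [23] for convex analysis, [11] for descriptive set theory, and [8], [10] for forcing and absoluteness.

## 1. Convergence in Γ(E) and Γ(E′)

A *family* is indexed by a set carrying a filter, to which limits and the word "eventually" refer. Sequences carry the cofinite filter. A family $(f_t)$ in $\Gamma(E)$ *converges* to $f\in\Gamma(E)$ if

$$\text{for each } x \text{ there are } x_t\to x \text{ in norm with } \limsup f_t(x_t)\le f(x),\tag{1.1}$$

$$\liminf_t\ \inf_K f_t\ \ge\ \inf_K f\quad\text{for each weakly compact } K.\tag{1.2}$$

By the Eberlein–Šmulian theorem, this is Mosco's definition in the case of sequences. Convergence in $\Gamma(E')$ is defined in the same way, with $\tau'$ and $\sigma'$ in place of the norm and weak topologies.

The family is *qualified* if the $f_t$ have a common finite upper bound on some ball. A disk is an absolutely convex set, and $W^\circ=\{y: |\langle x,y\rangle|\le1 \text{ for all } x\in W\}$.

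Condition (1.1) always implies (1.2) for the conjugates. Indeed, suppose that along some finer ultrafilter $f_t^*(y_t)\le c$, with the $y_t$ in a $\sigma'$-compact set. Their limit $y$ satisfies $\langle x,y\rangle-f(x)\le c$ for all $x$, because $\langle x_t,y_t\rangle-f_t(x_t)\le c$.

Only (1.1) for the conjugates is therefore in question, at points $y$ with $f^*(y)<\infty$. For a qualified family we may translate and subtract an affine function so that

$$y=0,\qquad \inf f=0,\qquad f_t\le c \text{ on } rB\quad (c\ge 0,\ r>0).\tag{1.3}$$

Then $f_t^*\ge r\|\cdot\|-c$, so the sets $\{f_t^*\le1\}$ lie in a fixed ball. The following is a case of Joly's theorem, proved by the rescaling argument of [4].

**LEMMA 1.** *Suppose $f_t\to f$ and (1.3) holds. For each weakly compact disk $K$ and each $\varepsilon\in(0,1]$ there is eventually a $y\in K^\circ$ with $f_t^*(y)\le\varepsilon$.*

PROOF. Eventually $f_t\ge-\varepsilon$ on $(c+1)K$. Fix such a $t$ and let $|\cdot|_K$ be the gauge of $K$. If $f_t(x)+|x|_K<-\varepsilon$, then $c+1<|x|_K<\infty$. Convexity gives $f_t\big((c+1)x/|x|_K\big)<-(c+1)+c=-1$, which is impossible. Since $f_t$ is continuous at $0$, Fenchel's duality theorem yields
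$$\min_{K^\circ}f_t^*=-\inf(f_t+|\cdot|_K)\le\varepsilon.\qquad\square$$

**PROPOSITION.** *If $E$ is SWCG and a qualified family $(f_t)$ converges to $f$, then $(f_t^*)$ converges to $f^*$.*

PROOF. Assume (1.3), and let $K$ be a generating disk. The sets $(mK)^\circ$ give a base at $0$ for $\tau'$ on each ball. For each $t$ take the largest $m$ for which some $y_t\in(mK)^\circ$ has $f_t^*(y_t)\le1/m$, and choose such a $y_t$. If no $m$ works, or if every $m$ does, put $y_t=0$. In the latter case $f_t^*(0)\le0$ by lower-semicontinuity. Lemma 1 gives $y_t\to0$ in $\tau'$ and $\limsup f_t^*(y_t)\le0$. $\square$

Without the qualification nothing is gained over the reflexive case.

**EXAMPLE 1.** Let $E$ be nonreflexive, and let $(v_j)\subset B$ have no weakly convergent subsequence. The same is then true of $x_{kj}=v_k+v_j/k$, where $\mathbb N^2$ is enumerated as a sequence. Put
$$f_{kj}(x)=\inf\{-s: 0\le s\le1,\ x=sx_{kj}\}.$$
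If $s_{kj}x_{kj}$ converges weakly along a subsequence, then $s_{kj}\to0$ along it. Hence $(f_{kj})$ converges to the indicator of $\{0\}$, whose conjugate is $0$.

Now $f_{kj}^*(y)=\max\{0,\langle x_{kj},y\rangle+1\}$. Any $\sigma'$-null sequence $(y_{kj})$ is bounded by some $C$. For each $k>2C$ we get $\liminf_j f_{kj}^*(y_{kj})\ge1/2$. Thus the conjugates do not converge to $0$.

## 2. A Characterization Theorem

**THEOREM 1.** *For a separable Banach space $E$ consider these statements.*

(a) *$E$ is SWCG.*

(b) *If a qualified family converges to $f$, its conjugates converge to $f^*$.*

(c) *If a qualified sequence converges to $f$, its conjugates converge to $f^*$.*

(d) *If a qualified sequence $(f_n)$ converges to $f$ and $y\in\partial f(x)$, there are $x_n\to x$ in norm and $y_n\in\partial f_n(x_n)$ with $y_n\to y$ in $\tau'$.*

(e) *If a qualified sequence $(f_n)$ of sublinear functions converges to $f$, each point of $\operatorname{argmin}f^*$ is the $\tau'$-limit of a sequence $y_n\in\operatorname{argmin}f_n^*$.*

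*Then* (a) ⇔ (b) ⇒ (c) ⇒ (d) ⇒ (e). *All five are equivalent under any one of the following hypotheses.*

(H1) *Martin's axiom* MA(ℵ₁) *holds.*

(H2) *Every uncountable coanalytic set of reals contains a Cantor set.*

(H3) *The sequences with relatively weakly compact range form an analytic subset of $E^{\mathbb N}$.*

Hypothesis (H2) follows from analytic determinacy, and so from the existence of a measurable cardinal.

Several ideas in the proof have precedents. Step 1 adapts a device used by Nyikos [16] for topological groups. Step 3 is a derivation of the kind used by Kechris [12] and Todorčević [18]; compare the metrization theorems for countable analytic spaces in [19]. Step 5 is related to Kunen's method of freezing a gap.

PROOF. The Proposition gives (a) ⇒ (b), and (b) ⇒ (c) is trivial.

Assume (c) and let $y\in\partial f(x)$. Choose $u_n\to x$ and $v_n\to y$ as in (1.1), for $(f_n)$ and $(f_n^*)$ respectively. The $v_n$ are bounded, so the nonnegative numbers $\varepsilon_n=f_n(u_n)+f_n^*(v_n)-\langle u_n,v_n\rangle$ tend to $0$. The Brøndsted–Rockafellar theorem supplies points of the graph of $\partial f_n$ within norm distance $\sqrt{\varepsilon_n}$ of $(u_n,v_n)$ in each coordinate. This is (d).

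We have $\operatorname{argmin}f^*=\partial f(0)$. For sublinear $f_n$ the conjugate is an indicator, so every subgradient of $f_n$ minimizes it. Thus (d) ⇒ (e).

For the converses, fix a decreasing base $(O_n)$ at $0$ in the compact metrizable space $(B',\sigma')$. Fix also a countable $\sigma'$-dense set $D\subset B'$ which contains $0$ and is closed under rational convex combinations. Its $\tau'$-closure is convex, hence $\sigma'$-closed, so $D$ is $\tau'$-dense in $B'$. In the rest of this proof a *neighborhood* is a neighborhood of $0$ in $(B',\tau')$.

**Step 1.** We prove (b) ⇒ (a) and draw two consequences from (e).

Fix $u\in B'\setminus\{0\}$. Let $(k_t,y_t)$ be a family in $\mathbb N\times B'$ such that $y_t\to0$ in $\sigma'$ and, for each $m$ and each neighborhood $U$, eventually $k_t\ge m$ or $y_t\in U$. The sublinear functions
$$f_t=\max\{u,\ u/k_t,\ y_t\}$$
form a qualified family converging to $f=\max\{u,0\}$. For (1.1) use $x_t=x$ and $f_t\le\max\{f,y_t\}$. For (1.2), note that on a given weakly compact set eventually one of $u/k_t$, $y_t$ is uniformly small.

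The conjugate $f_t^*$ is the indicator of $\operatorname{co}\{u,u/k_t,y_t\}$, and $0\in\operatorname{argmin}f^*$. Hence (b), or (e) if the family is a sequence, yields $\lambda_t\in[0,1]$ and $c_t\ge(1-\lambda_t)/k_t$ with $c_tu+\lambda_ty_t\to0$ in $\tau'$. Since $y_t\to0$ in $\sigma'$, we have $c_t\to0$. Therefore

$$\lambda_ty_t\to0\ \text{ in }\tau',\qquad (1-\lambda_t)/k_t\to0.\tag{2.1}$$

Assume (b). Take $\mathbb N\times B'$ itself as index set, with the filter generated by the sets
$$\{(k,y): y\in O_n,\ \text{and } (k\ge m \text{ or } y\in U)\}.$$
By the second part of (2.1), each $V_k=\{y:\lambda_{(k,y)}\ge1/2\}$ is a neighborhood. By the first part, for each disked neighborhood $U$ there are $m,n$ with $V_m\cap O_n\subset2U$. The sets $V_m\cap O_n$ are thus a countable base, and (a) holds.

From now on assume (e). We claim the following.

(P1) *Given $\tau'$-null sequences $(y^k_j)_j$ in $B'$, $k\in\mathbb N$, there are indices $j(k)$ with $y^k_{j(k)}\to0$ in $\tau'$.*

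(P2) *The convex hull of each $\sigma'$-null sequence in $B'$ contains a $\tau'$-null sequence.*

For (P1), discard finitely many terms of each sequence so that $y_j^k\in O_k$. Apply (2.1) to $(k,y_j^k)$, indexed by $\mathbb N^2$ with the cofinite filter, and choose $j(k)$ with $\lambda_{(k,j(k))}\ge1/2$.

For (P2), the functions $f_n=\max_{i\le n}y_i$ increase to $f=\sup_i y_i\ge0$. They satisfy (1.1) trivially and (1.2) by compactness. Since $0\in\operatorname{argmin}f^*$, (e) applies. Property (P2) is a form of Kwapień's property (K); see [3].

**Step 2.** Call a $\sigma'$-closed disk $V\subset B'$ *wide* if it contains a tail of each $\tau'$-null sequence in $B'$ and meets the convex hull of each $\sigma'$-null sequence in $B'$.

A wide disk contains a norm ball about $0$. The intersection of two wide disks is wide. To see this, take convex combinations of the tails of a $\sigma'$-null sequence which lie in the first disk, and then a convex combination of these which lies in the second.

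We prove the following without using (e).

(∗) *Let $\mathscr V$ be a family of wide disks such that each neighborhood contains a member of $\mathscr V$. Suppose that $\mathscr V$ is countable, or that $|\mathscr V|\le\aleph_1$ and* MA(ℵ₁) *holds. Then every wide disk is a neighborhood.*

We may assume $\mathscr V$ closed under finite intersections. Let $V$ be wide. We first find $V'\in\mathscr V$ with $3V'\cap B'\subset V$.

Suppose there is none. Given $V'\in\mathscr V$, take $y\in(3V'\cap B')\setminus V$ and a $\sigma'$-open half-space $H$ containing $y$ and missing $V$. Choose $d_i\in D\cap H$ with $d_i\to y$ in $\sigma'$. Since $V'$ meets the convex hull of the $(d_i-y)/2$, some convex combination of the $d_i$ lies in $5V'$. Some rational convex combination then lies in $6V'$.

Thus the sets $(D\setminus V)\cap6V'$ form a filter base on a countable set. Their intersection is empty, so each is infinite. By the hypothesis on $|\mathscr V|$, some infinite set is contained modulo a finite set in each of them. This gives a $\tau'$-null sequence in $B'\setminus V$, a contradiction.

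We can therefore choose $V_n\in\mathscr V$, $n\ge0$, with $3V_n\cap B'\subset V_{n-1}$, where $V_{-1}=V$. Define the disk
$$U=\bigcup_N\ \sum_{n=0}^N2^nV_n .$$
Suppose $y=\sum_{n=0}^N2^nv_n\in B'$ with $v_n\in V_n$, and put $s_n=\sum_{m=n}^N2^mv_m$. Then $\|s_n\|\le1+\sum_{m<n}2^m=2^n$. If $s_{n+1}\in2^{n+1}V_n$, it follows that $2^{-n}s_n\in3V_n\cap B'\subset V_{n-1}$. Downward induction from $s_{N+1}=0$ gives $y\in V$. Hence $U\cap B'\subset V$.

Let $K$ be the polar of $U$ in $E''$. It is weak* compact because $U$ contains a ball. Each $\varphi\in K$ satisfies $|\varphi|\le2^{-n}$ on $V_n$. Since the $V_n$ are wide, there is no $\sigma'$-null sequence in $B'$ on which $\varphi\ge\delta>0$. Thus $\varphi$ is $\sigma'$-continuous on $B'$, and $\varphi\in E$ by the Banach–Dieudonné theorem.

It follows that $K$ is a weakly compact subset of $E$. By the bipolar theorem $K^\circ$ is the norm closure of $U$, which lies in $2U$. Therefore $(2K)^\circ\cap B'\subset V$, proving (∗).

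**Step 3.** Let $G$ be a countable dense $\mathbb Q$-linear subspace of $E$. Let $\mathscr K\subset G^{\mathbb N}$ consist of the sequences with relatively weakly compact range. By Grothendieck's double limit criterion, $\mathscr K$ is $\Pi^1_1$ in a real $\rho$ coding the normed space $G$.

For $\mathbf x\in\mathscr K$ write $\mathbf x^\circ$ for the polar of its range. The sets $\mathbf x^\circ\cap B'$ are a base of neighborhoods. Indeed, if $(k_i)$ is norm dense in a weakly compact set $2K$, take $x_i\in G$ with $\|x_i-k_i\|<1/i$. Then $\mathbf x\in\mathscr K$ and $\mathbf x^\circ\cap B'\subset K^\circ$.

Call $W\subset G$ *small* if $W^\circ\cap B'$ is wide. Finite sets and subsets of small sets are small. An *obstruction* is a nonempty tree $S$ of finite sequences from $G$ such that all infinite branches belong to $\mathscr K$ and none of the sets $W_s=\{g:s^\frown g\in S\}$, $s\in S$, is small.

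There is no obstruction. If $S$ were one, then by (P2) each $B'\setminus W_s^\circ$ would contain a $\tau'$-null sequence. By (P1) we could choose $y_s\in B'\setminus W_s^\circ$ so that $(y_s)_{s\in S}$ is $\tau'$-null for the cofinite filter. Pick $g_s\in W_s$ with $|\langle g_s,y_s\rangle|>1$, and follow the branch $s_0=\emptyset$, $s_{n+1}=s_n{}^\frown g_{s_n}$. The $y_{s_n}$ do not tend to $0$ uniformly on its range, which is relatively weakly compact. This is a contradiction.

The absence of obstructions alone implies the next statement.

(∗∗) *Let $\kappa$ be an infinite ordinal and $T$ a tree on $G\times\kappa$ whose branches project onto $\mathscr K$. There are small sets $W^t$, $t\in T$, such that the $G$-coordinates of any branch of $T$ all lie in a single $W^t$.*

For a subtree $T'$ and $t\in T'$, let $W(T',t)$ be the set of elements of $G$ occurring in nodes of $T'$ which extend $t$, including $t$ itself. Define subtrees by $T_0=T$ and
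$$T_{\xi+1}=\{t\in T_\xi: W(T_\xi,t)\text{ is not small}\},$$
with intersections at limit ordinals. They stabilize at a tree $T_\infty$ without terminal nodes.

If $T_\infty\ne\emptyset$, build a tree $S$ and nodes $t_s\in T_\infty$ recursively, starting with $t_\emptyset=\emptyset$. The successors of $s$ are the $s^\frown g$ with $g\in W(T_\infty,t_s)$, and $t_{s^\frown g}$ is a proper extension of $t_s$ in which $g$ occurs. The terms of any branch of $S$ occur in a single branch of $T$. So $S$ is an obstruction.

Hence $T_\infty=\emptyset$. Let $\xi(t)$ be the last ordinal with $t\in T_{\xi(t)}$. Then $W^t=W(T_{\xi(t)},t)$ is small. Along a branch the ordinals $\xi(t)$ are nonincreasing, so they are constant from some node $t$ on. All $G$-coordinates of the branch lie in that $W^t$. This proves (∗∗). Note that the last argument applies equally to branches in any larger model of set theory.

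Under (H3) we may take $\kappa=\omega$. By (∗), the sets $(W^t)^\circ\cap B'$ are then a countable base of neighborhoods, and (a) holds.

In general a coanalytic set is the projection of a tree with $\kappa=\omega_1$. Thus (∗) and (∗∗) give the following.

(∗∗∗) *If* MA(ℵ₁) *holds and there is no obstruction, then every wide disk is a neighborhood, and there is a base of at most $\aleph_1$ neighborhoods.*

**Step 4.** Assume (H2). We use three standard facts [8], [10].

- Under (H2), $\omega_1$ is inaccessible in $L[\rho]$.
- $\Pi^1_2$ statements are absolute between the universe and its inner models.
- The Shoenfield tree of $\mathscr K$, a tree on $G\times\omega_1$, belongs to $L[\rho]$. In each inner model containing $\rho$, and in the universe, it projects onto that model's $\mathscr K$.

The usual forcing for MA(ℵ₁) over $L[\rho]$ has size $\aleph_2$ there. By the first fact it has only countably many subsets in $L[\rho]$, so a generic filter exists. We obtain an inner model $M\ni\rho$ which satisfies MA(ℵ₁) and has only countably many reals. In $M$ consider the completion of $G$, and identify points of $B'$ with their restrictions to $G$.

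An obstruction in $M$ would be an obstruction in the universe. The condition on its branches is $\Pi^1_1$. Non-smallness of $W$ is witnessed by a sequence in $B'$ which either is $\tau'$-null and avoids $W^\circ$, or is $\sigma'$-null and has convex hull disjoint from $W^\circ$. Both conditions are $\Pi^1_2$, since a sequence in $B'$ is $\tau'$-null exactly when it tends to $0$ uniformly on each member of $\mathscr K$.

So $M$ has no obstruction, and (∗∗) and (∗∗∗) apply in $M$. Apply (∗∗) there to the Shoenfield tree on the true $\omega_1$. By (∗∗∗), for each resulting $W^t$ there is $\mathbf x\in\mathscr K\cap M$ with $\mathbf x^\circ\cap B'\subset(W^t)^\circ$. This inclusion is $\Pi^1_1$, so it holds in the universe.

By the note following the proof of (∗∗), every member of $\mathscr K$ in the universe has its range in some $W^t$. Hence the countably many sets $\mathbf x^\circ\cap B'$, $\mathbf x\in\mathscr K\cap M$, are a base. This gives (a).

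**Step 5.** Assume (H1), and suppose (a) fails. By (∗∗∗) there is a base $\mathscr U=\{U^\beta:\beta<\omega_1\}$ of relatively open neighborhoods, containing $B'$ and closed under finite intersections.

No countable part of $\mathscr U$ is a base. So for each $\xi<\omega_1$ there is a $\tau'$-continuous seminorm $p_\xi$ such that $\{p_\xi\le1\}$ contains no $U^\beta$ with $\beta<\xi$. Since $D$ is $\tau'$-dense, every neighborhood $U$ satisfies

$$\sup_{D\cap U}p_\xi>1\quad\text{for all but countably many }\xi.\tag{2.2}$$

For a finite or infinite sequence $s$ of pairs $(y_n,z_n)\in(D\cap O_n)^2$ put
$$a_\xi=\{n:p_\xi(y_n)>1,\ p_\xi(z_n)<\tfrac12\},\qquad b_\xi=\{n:p_\xi(y_n)<\tfrac12,\ p_\xi(z_n)>1\}.$$
Say that $s$ *links* $\xi$ and $\eta$ if $a_\xi\cap b_\eta$ or $a_\eta\cap b_\xi$ is nonempty.

A *condition* is a triple $(s,F,U)$ in which $s$ is finite, $U\in\mathscr U$, and $F\subset\omega_1$ is a finite set whose distinct members are linked by $s$. An extension lengthens $s$, enlarges $F$ and shrinks $U$, subject to the rule that each new pair has at least one entry in the old $U$.

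We verify the countable chain condition. Given uncountably many conditions $(s_i,F_i,U_i)$, we may assume that all $s_i$ equal $s$ and that the $F_i$ form a $\Delta$-system. Let $F_i'$ be the part of $F_i$ outside the root, and assume these parts have a common size $k$. With $N=|s|+k^2+1$ put
$$U_i'=U_i\cap O_N\cap\{p_\xi<\tfrac12\text{ for all }\xi\in F_i'\}.$$
Say that a finite set $Y\subset D$ *serves* $j$ if each $p_\eta$, $\eta\in F_j'$, exceeds $1$ somewhere on $Y$. By (2.2), for each $i$, all but countably many $j$ are served by a subset of $U_i'$.

As $D$ has only countably many finite subsets, there is an $i_0$ such that every finite subset of $D\cap U_{i_0}'$ lies in uncountably many $U_i'$. Take such a subset $Y$ which serves some $j$. Then choose $i\ne j$ such that $Y\subset U_i'$ and $i$ is served by a subset of $U_j'$.

For each $(\xi,\eta)\in F_i'\times F_j'$, append to $s$ a pair $(y,z)$ from $D$ with
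$$y\in U_j',\quad p_\xi(y)>1,\qquad z\in U_i',\quad p_\eta(z)>1.$$
This pair links $\xi$ and $\eta$, and it has an entry in each of $U_i$, $U_j$. Together with $F_i\cup F_j$ and $U_i\cap U_j$, the resulting sequence is a common extension. The chain condition follows.

By the chain condition there is a condition $q$ each of whose extensions is compatible with $(\emptyset,\{\xi\},B')$ for uncountably many $\xi$. Below $q$ it is therefore dense to have $F$ reach beyond a given countable ordinal. It is also dense to lengthen $s$, by pairs $(0,0)$, and to put $U$ inside a given $U^\beta$.

Martin's axiom now gives an infinite sequence $(y_n,z_n)$ which links any two members of an uncountable set $\Xi$, and such that each neighborhood contains $y_n$ or $z_n$ for all large $n$. Both entries are $\sigma'$-null. As in Step 1, the functions $\max\{y_n,z_n\}$ converge to $0$. By (e) there are $\lambda_n\in[0,1]$ with
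$$w_n=\lambda_ny_n+(1-\lambda_n)z_n\to0\quad\text{in }\tau'.$$

Put $c=\{n:\lambda_n<1/2\}$. On $a_\xi\setminus c$ and on $b_\xi\cap c$ we have $p_\xi(w_n)\ge1/4$, so both sets are finite. Choose distinct $\xi,\eta\in\Xi$ with $a_\xi\setminus c=a_\eta\setminus c$ and $b_\xi\cap c=b_\eta\cap c$. Then
$$a_\xi\cap b_\eta\subset(a_\eta\cap b_\eta)\cup(a_\xi\cap b_\xi)=\emptyset,$$
and likewise $a_\eta\cap b_\xi=\emptyset$. So $\xi$ and $\eta$ are not linked. This contradiction completes the proof. $\square$

**EXAMPLE 2.** Let $E$ be a closed subspace of a separable space strongly generated by $K$. By Grothendieck's lemma, a sequence $(x_n)$ has relatively weakly compact range exactly when $\inf_m\sup_n\operatorname{dist}(x_n,mK)=0$. Hence (H3) holds. Mercourakis and Stamati [14] found a closed subspace of $L^1[0,1]$ which is not SWCG. Thus, in ZFC, statements (c), (d) and (e) hold in $L^1[0,1]$ and all fail in one of its subspaces.

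## 3. A Counterexample under V = L

The additional hypotheses in Theorem 1 cannot simply be omitted.

**THEOREM 2.** *Assume $V=L$. There is a Banach space with an unconditional basis which satisfies* (c) *and is not SWCG.*

Both MA(ℵ₁) and $V=L$ are consistent relative to ZFC. Consequently, if ZFC is consistent, it neither proves nor refutes the equivalence of (a) and (c) for separable Banach spaces.

The first step of the proof uses an Aronszajn tree of perfect sets, in the manner of Todorčević's construction in [7]. The second is a variant of Tsirelson's space; see [1], and Kurka [13] for such spaces built from analytic sets. Avilés, Plebanek and Rodríguez [2] earlier used a coanalytic set of size $\aleph_1$ to construct an unconditional basis in their study of weakly compact sets.

We need the following result of Vidnyánszky [20, Theorem 1.3], in which $\mathbf C=2^{\mathbb N}$.

*Assume $V=L$. Let $F\subset\mathbf C^{\le\omega}\times\mathbf C\times\mathbf C$ be coanalytic, with every section $F_{(A,p)}$ cofinal in the Turing degrees. Then there are a coanalytic set $X=\{x_\alpha:\alpha<\omega_1\}$, an enumeration $\mathbf C=\{p_\alpha:\alpha<\omega_1\}$, and enumerations $A_\alpha\in\mathbf C^{\le\omega}$ of $\{x_\beta:\beta<\alpha\}$, such that $(A_\alpha,p_\alpha,x_\alpha)\in F$ for all $\alpha$.*

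PROOF OF THEOREM 2. Let $\Delta$ be the set of subsets of $\mathbb Q\cap(0,1)$, identified with $2^{\mathbb N}$ by an enumeration. Let $\Omega=2^{<\mathbb N}$. Give $\Omega\cup\Delta$ its usual compact metrizable topology, in which the points of $\Omega$ are isolated. For $a\subset\Omega$, let $a'\subset\Delta$ be its set of accumulation points.

For real $0\le r<1$ and $t\subset\mathbb Q\cap(0,r)$, the *cone* $P=[t,r]$ is $\{z\in\Delta:z\cap(0,r)=t\}$. Its *height* is $h(P)=r$. Two cones are either nested or disjoint. The cones of rational height form a Polish space, with the height as a discrete coordinate.

Let $\hat P\subset\Omega$ be the set of initial segments of points of $P$. Then $(\hat P)'=P$, so disjoint cones give almost disjoint sets. For a set $Z$ of cones, let $I(Z)$ consist of the unions of a finite subset of $\Omega$ with finitely many $\hat P$, $P\in Z$.

**Step 1.** We construct an uncountable coanalytic set $Z$ of pairwise disjoint cones of rational height, containing no Cantor set, with the following property.

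(3.1) *If an $F_{\sigma\delta}$ set $\mathscr G\subset2^\Omega$ contains $I(Z)$, there are $C_1\subset C_2\subset\cdots$ in $\mathscr G$ such that each member of $I(Z)$ is contained in some $C_m$.*

A *frame* is a nonempty countable set of pairwise disjoint cones. Write $R'\le R$ if each member of $R'$ lies in a member of $R$ and
$$\inf\{h(P'):P'\in R',\ P'\subset P\}=h(P)\quad\text{for each }P\in R.$$
This is a preorder.

Every sequence $R_1\ge R_2\ge\cdots$ has a lower bound. For each $n$, each $P\in R_n$ and each rational $r\in(h(P),1)$, choose cones $P=P_n\supset P_{n+1}\supset\cdots$ with $P_m\in R_m$ and $h(P_m)<r$. Their intersection is a cone of height at most $r$. Two such intersections are equal or disjoint, and together they form the required frame. It follows that every countable chain of frames has a lower bound.

Fix a Borel map $w\mapsto(A(w),R(w))$ from $\mathbf C$ onto the set of pairs consisting of an element of $\mathbf C^{\le\omega}$ and an enumerated frame. Let it depend only on the even coordinates of $w$. Fix also a continuous map $w\mapsto c(w)$ assigning almost disjoint infinite subsets of $\mathbb N$ to distinct $w$.

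For $P=[t,r]\in R(w)$ choose, in a Borel way, rationals $1>r_1>r_2>\cdots$ tending to $r$. Put
$$P_j=[t\cup u_j,\ r_j],\qquad u_j=\{r_j-2^{-n}:n\in c(w)\}\cap(r_{j+1},r_j).$$
These are pairwise disjoint subcones of $P$. As $P$ ranges over $R(w)$, those with even $j$ form a frame $R^0(w)\le R(w)$, and those with odd $j$ form a frame $R^1(w)\le R(w)$.

Each $P_j$ determines $c(w)$ up to a finite set, and hence determines $w$. By the Lusin–Souslin theorem, $\Lambda=\bigcup_wR^0(w)$ is Borel and the decoding map $P\mapsto w(P)$ is Borel on $\Lambda$.

Write each $x\in\mathbf C$ as $(i,w)$ with $i\in\{0,1\}$. Put $S(x)=R^i(w)$. Put $Z(x)=R^0(w)$ if $i=1$, and $Z(x)=\emptyset$ if $i=0$.

Let $(\mathscr G_p)_{p\in\mathbf C}$ be the sections of a universal $F_{\sigma\delta}$ set, arranged so that each $F_{\sigma\delta}$ subset of $2^\Omega$ occurs uncountably often. Declare $(A,p,(i,w))\in F$ if the frames $S(x)$, $x\in A$, do not form a chain, or if both of the following hold:

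1. $A(w)=A$, and $R(w)\le S(x)$ for all $x\in A$;
2. $i=0$ if and only if $I\big(R^0(w)\cup\bigcup_{x\in A}Z(x)\big)\subset\mathscr G_p$.

The set $F$ is Borel, because the family $I(\cdot)$ in 2 is countable and has a Borel enumeration. Its sections are cofinal in the Turing degrees. Indeed, for a chain we can meet 1 by choosing the even coordinates of $w$, choose the odd coordinates freely, and then determine $i$ by 2.

Take $X$ and $x_\alpha=(i_\alpha,w_\alpha)$ from Vidnyánszky's theorem. By induction,
$$S(x_\alpha)\le R(w_\alpha)\le S(x_\beta)\quad\text{and}\quad A(w_\alpha)=A_\alpha\qquad(\beta<\alpha).$$
Put $Z=\bigcup_\alpha Z(x_\alpha)$. A cone added at stage $\beta$ misses the members of $S(x_\beta)$, while each later cone lies in one of them. So the cones in $Z$ are pairwise disjoint. Since $i_\alpha=1$ whenever $\mathscr G_{p_\alpha}=\emptyset$, the set $Z$ is uncountable. It is coanalytic because $Z=\{P\in\Lambda:(1,w(P))\in X\}$.

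Write $P\preceq P'$ if $w(P)=w(P')$ or $(1,w(P))$ occurs in $A(w(P'))$. This Borel relation compares any two members of $Z$, and each member has only countably many predecessors. By Fubini's theorem no compact subset of $Z$ carries a nonatomic probability. Hence $Z$ contains no Cantor set.

Finally, suppose $I(Z)\subset\mathscr G_{p_\alpha}$, and put
$$J=I\Big(R^0(w_\alpha)\cup\bigcup_{\beta<\alpha}Z(x_\beta)\Big).$$
If $i_\alpha=1$, then $J\subset I(Z)\subset\mathscr G_{p_\alpha}$, contrary to 2. Thus $i_\alpha=0$ and $J\subset\mathscr G_{p_\alpha}$. Each later cone of $Z$ lies in a member of $S(x_\alpha)=R^0(w_\alpha)$. So every member of $I(Z)$ is contained in a member of the countable directed family $J$. This proves (3.1).

**Step 2.** We define the space. The set $Y=\Delta\setminus\bigcup Z$ is analytic, since $z\in Y$ exactly when $[z\cap(0,r),r]\notin Z$ for every rational $r$. Let $\pi$ map a Polish space continuously onto $Y$. Let $\mathscr A$ consist of the sets $a\subset\Omega$ of either of two kinds:

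(i) $a'\subset\pi(L)$ for some compact $L$;

(ii) $a'\subset P$ and $a\cap\hat P=\emptyset$, for some cone $P$ of rational height which is not properly contained in a member of $Z$.

A cone lies in only countably many cones of rational height, so $\mathscr A$ is analytic. Each $a\in\mathscr A$ meets each $C\in I(Z)$ in a finite set. For kind (ii) this holds because a member of $Z$ is either disjoint from $P$ or contained in it.

Enumerate $\Omega$ as $\mathbb N$, and write $\mathscr A$ as the projection of a closed set $\Phi\subset2^{\mathbb N}\times\mathbb N^{\mathbb N}$. Call nonempty finite sets $J_1<\dots<J_k$ *admissible* if $k\le\min J_1$, or if some $(a,g)\in\Phi$ satisfies $J_i\subset a$ and $g(i)\le\min J_i$ for all $i\le k$. Admissibility survives deleting or shrinking the sets.

Let $\mathscr N$ be the smallest set of finitely supported sequences which contains $0$ and the $\pm e_n^*$, and contains $\frac12(y_1+\dots+y_k)$ whenever the $y_i\in\mathscr N$ have admissible supports. It is closed under restrictions and changes of sign. Let $E$ be the completion of the finitely supported sequences under
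$$\|x\|=\sup_{y\in\mathscr N}\langle x,y\rangle.$$
The unit vectors form a normalized $1$-unconditional basis. Write $1_C$ for the coordinate projection onto $C$, in $E$ or in $E'$, and put $E_C=1_CE$. Two properties are needed.

(3.2) *If $a\in\mathscr A$ and the $y_k\in\mathscr N$ are supported in $a\setminus[1,k]$, then $y_k\to0$ in $\tau'$.*

Take $(a,g)\in\Phi$. Any subsequence of nonzero terms has a further subsequence, again written $(y_k)$, with successive supports and $\min\operatorname{supp}y_k\ge g(k)$. Then $\sum_k|\langle x,y_k\rangle|\le2\|x\|$. By Schur's theorem, the resulting operator into $\ell^1$ takes weakly compact sets to norm compact sets. On these the coordinates tend to $0$ uniformly. This proves (3.2).

(3.3) *$E_C$ is reflexive for each $C\in I(Z)$.*

Let $\mathscr N_C$ be the pointwise closure of the members of $\mathscr N$ supported in $C$. Take $y\in\mathscr N_C$ with infinite support. Then $y=\lim_m\frac12\sum_iy_i^m$, where for each $m$ the $y_i^m\in\mathscr N$ have admissible supports in $C$. Let $n_i^m=\min\operatorname{supp}y_i^m$, with $y_i^m=0$ and $n_i^m=\infty$ past the last term. Passing to a subsequence, assume for each $i$ that $y_i^m\to y_i$ pointwise and $n_i^m\to n_i\le\infty$.

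Suppose all $n_i$ are finite. For large $m$, admissibility must then be witnessed by some $(a_m,g_m)\in\Phi$. For each $i$ we eventually have $g_m(i)\le n_i$. A subsequence therefore converges to some $(a,g)\in\Phi$, and $a\cap C$ contains the distinct points $n_i$. This is impossible.

Hence $y=\frac12(y_1+\dots+y_k)$ for some $k$, where $y_1,\dots,y_{k-1}$ have finite support and $y_k\in\mathscr N_C$. Let $\delta\le1$ be the supremum of the norm distances from points of $\mathscr N_C$ to the finitely supported functionals. We have shown that $\delta\le\delta/2$, so $\delta=0$.

Every bounded block sequence in $E_C$ thus tends to $0$ pointwise on the compact norming set $\mathscr N_C$. By dominated convergence it is weakly null, so the basis of $E_C$ is shrinking. Also, every normalized block sequence satisfies $\|u_k+\dots+u_{2k-1}\|\ge k/2$, so this unconditional basis is boundedly complete. James's theorem gives (3.3).

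**Step 3.** We show that for each weakly compact $K\subset E$ and each $\varepsilon>0$,

$$\sup_{x\in K}\|x-1_Cx\|\le\varepsilon\quad\text{for some }C\in I(Z).\tag{3.4}$$

Otherwise, for each $C\in I(Z)$ there are $x_C\in K$ and $y_C\in\mathscr N$, with $y_C$ vanishing on $C$, such that $\mu_C(s)=x_C(s)y_C(s)$ defines a positive measure on $\Omega$ of mass greater than $\varepsilon$. The masses are bounded. The net $(\mu_C)$, directed by inclusion, therefore has a nonzero weak* cluster point $\mu$ among the measures on $\Omega\cup\Delta$. It is carried by $\Delta$.

If $\mu(Y)>0$, Choquet's capacitability theorem gives a compact $L$ with $\mu(\pi(L))>0$. In this case put $H=\pi(L)$ and $C_0=\emptyset$.

If $\mu(Y)=0$, then for some rational $r$ the image of $\mu$ under $z\mapsto[z\cap(0,r),r]$ gives positive mass to $Z$. The set $Z$ is universally measurable and its compact subsets are countable. Hence $\mu(P)>0$ for some $P\in Z$. In this case put $H=P$ and $C_0=\hat P$.

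Let $H_k$ be the open $1/k$-neighborhood of $H$ in $\Omega\cup\Delta$. As $\mu$ is a cluster point, there is $C_k\in I(Z)$ containing $C_0\cup[1,k]$ with $\mu_{C_k}(H_k)>\mu(H)/2$. Let $y_k$ be the restriction of $y_{C_k}$ to $H_k$, and let $a$ be the union of the supports of the $y_k$. Then $a'\subset H$ and $a\cap C_0=\emptyset$, so $a\in\mathscr A$. But $\langle x_{C_k},y_k\rangle>\mu(H)/2$ for all $k$, contradicting (3.2). This proves (3.4).

It follows that $E$ is not SWCG. Given a weakly compact disk $K$, choose sets $C_m\in I(Z)$ as in (3.4) for $\varepsilon=1/m$. Since $Z$ is uncountable, some $P\in Z$ has $\hat P\cap C_m$ finite for all $m$. The norm-one functionals $e_s^*$, $s\in\hat P$, tend to $0$ uniformly on $K$. They do not do so on the unit ball of $E_{\hat P}$, which is weakly compact by (3.3). Thus $K$ does not strongly generate $E$.

**Step 4.** It remains to verify (c). Let $f_n\to f$ satisfy (1.3). Let $\mathscr G_{mn}$ be the set of $C\subset\Omega$ for which some $y\in E'$ satisfies
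$$f_n^*(y)\le1/m,\qquad\|1_Cy\|\le1/m.$$
The set $\{f_n^*\le1/m\}$ is $\sigma'$-compact, and $\|1_Cy\|$ is jointly lower-semicontinuous in $(C,y)$. So $\mathscr G_{mn}$ is closed, and
$$\mathscr G=\bigcap_m\bigcup_N\bigcap_{n\ge N}\mathscr G_{mn}$$
is an $F_{\sigma\delta}$ set. By (3.3) we may apply Lemma 1 to the balls of $E_C$, $C\in I(Z)$. This gives $I(Z)\subset\mathscr G$.

Take $C_1\subset C_2\subset\cdots$ from (3.1). Choose $m(n)\to\infty$ so slowly that $C_{m(n)}\in\mathscr G_{m(n),n}$ for all large $n$, and let $y_n$ be a witness. The sequence $(y_n)$ is bounded, and $\|1_Cy_n\|\to0$ for every $C\in I(Z)$. By (3.4), $y_n\to0$ in $\tau'$. Moreover $\limsup f_n^*(y_n)\le0=f^*(0)$. By the reduction in part 1, this proves (c). $\square$

## REFERENCES

1. S.A. Argyros and I. Deliyanni, Banach spaces of the type of Tsirelson, arXiv:math/9207206.

2. A. Avilés, G. Plebanek and J. Rodríguez, Tukey classification of some ideals on ω and the lattices of weakly compact sets in Banach spaces, Adv. Math. 310 (2017), 696-758.

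3. A. Avilés and J. Rodríguez, Convex combinations of weak*-convergent sequences and the Mackey topology, arXiv:1601.05825.

4. K. Back, Continuity of the Fenchel transform of convex functions, Proc. Amer. Math. Soc. 97 (1986), 661-667.

5. G. Beer, "Topologies on Closed and Closed Convex Sets," Kluwer, Dordrecht, 1993.

6. G. Beer and J.M. Borwein, Mosco convergence and reflexivity, Proc. Amer. Math. Soc. 109 (1990), 427-436.

7. F. Galvin and A.W. Miller, γ-sets and other singular sets of real numbers, Topology Appl. 17 (1984), 145-155.

8. T. Jech, "Set Theory," 3rd ed., Springer-Verlag, Berlin, 2003.

9. J.-L. Joly, Une famille de topologies sur l'ensemble des fonctions convexes pour lesquelles la polarité est bicontinue, J. Math. Pures Appl. 52 (1973), 421-441.

10. A. Kanamori, "The Higher Infinite," 2nd ed., Springer-Verlag, Berlin, 2003.

11. A.S. Kechris, "Classical Descriptive Set Theory," Springer-Verlag, New York, 1995.

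12. A.S. Kechris, On a notion of smallness for subsets of the Baire space, Trans. Amer. Math. Soc. 229 (1977), 191-207.

13. O. Kurka, Tsirelson-like spaces and complexity of classes of Banach spaces, arXiv:1612.09334.

14. S. Mercourakis and E. Stamati, A new class of weakly K-analytic Banach spaces, Comment. Math. Univ. Carolin. 47 (2006), 291-312.

15. U. Mosco, On the continuity of the Young-Fenchel transform, J. Math. Anal. Appl. 35 (1971), 518-535.

16. P.J. Nyikos, Metrizability and the Fréchet-Urysohn property in topological groups, Proc. Amer. Math. Soc. 83 (1981), 793-801.

17. G. Schlüchtermann and R.F. Wheeler, On strongly WCG Banach spaces, Math. Z. 199 (1988), 387-398.

18. S. Todorčević, Analytic gaps, Fund. Math. 150 (1996), 55-66.

19. S. Todorčević and C. Uzcátegui, Analytic k-spaces, Topology Appl. 146/147 (2005), 511-526.

20. Z. Vidnyánszky, Transfinite inductions producing coanalytic sets, Fund. Math. 224 (2014), 155-174; arXiv:1209.4267.

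21. S.L. Zabell, Mosco convergence in locally convex spaces, J. Funct. Anal. 110 (1992), 226-246.

22. D. Zagrodny, On the weak* convergence of subdifferentials of convex functions, J. Convex Anal. 12 (2005), 213-219.

23. C. Zălinescu, "Convex Analysis in General Vector Spaces," World Scientific, River Edge, N.J., 2002.
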